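# On optimal dependent rounding for minimum satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Teo and Vohra used dependent rounding to approximate min-$k$-sat within $2(1-2^{-k})$. We analyze a scheme that adds correlated Gaussian noise to a semidefinite solution and rounds to the nearest integer. For all sufficiently large $k$, we give its guarantee as an explicit function of the optimal value. Under the Unique Games Conjecture, this guarantee is exactly optimal at $(\frac12-o(1))k$ values of the optimum, and it determines the approximation threshold of min-$k$-sat to within $4/k^2$. One endpoint of the analysis holds for every $k\ge5$ and gives a $(k+1)/2^k$-approximation for Boolean max-$k$-CSP. For odd $k$, this ratio is exactly optimal under the same conjecture.

*Keywords:* Semidefinite programming; Randomized rounding; Minimum satisfiability; Approximation threshold

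## 1. Introduction

The min-$k$-sat problem, introduced by Kohli et al. [13], asks for a truth assignment that minimizes the weight of satisfied clauses, each clause having at most $k$ literals. Bertsimas, Teo and Vohra [4] obtained the ratio $2(1-2^{-k})$ by rounding all variables with one random number, and showed that their linear relaxation allows nothing better. This raises the question of which dependencies a rounding scheme should use. We study the following choice:

- Solve a relaxation that supplies a mean for each variable and a covariance for each pair.
- Add to the means a multiple of a Gaussian vector with these covariances, and round to the nearest of 0 and 1.

The scheme descends from the hyperplane rounding of Goemans and Williamson [9]. Bertsimas and Ye [5] sample from the normal law given by a relaxation, and Lewin et al. [14] let the thresholds depend on the means. Avidor and Zwick [2] use semidefinite programming to obtain the ratios 1.1037 and 1.2136 for min-2-sat and min-3-sat. We know of no published improvement on [4] for large $k$. Raghavendra [20] shows that a semidefinite relaxation is optimal for every constraint satisfaction problem under the Unique Games Conjecture (UGC) [11], but does not compute the guarantee. O'Donnell and Wu [18] compute it for max-cut, as a function of the optimal value.

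A falsified clause is a satisfied conjunction, so our problem also contains Boolean max-$k$-CSP. There Charikar et al. [7] obtained a ratio of order $k/2^k$. Recently Makarychev [15] proved $(1-o(1))k/2^k$ and Bakshi [3] proved $k/2^k$. For odd $k$, De and Mossel [8] show under the UGC that $(k+1)/2^k$ cannot be exceeded. Zwick [23] attains this value for $k=3$.

We aim at guarantees that are exact for a fixed $k$. Normalize the total weight to 1. Let $P_k(\rho)$ be the probability that $k$ jointly normal standard variables with pairwise correlation $\rho$ are all negative. Define $c(\rho)$ and $\beta_k$ by
$$\frac{c(\rho)}{1-c(\rho)}=\rho+\frac{1-\rho}{k},\qquad \beta_k=\max_{0\le\rho\le1}\frac{1-P_k(\rho)}{1-c(\rho)},$$
and let $\rho_k$ be the maximizer.

In Section 2 we reduce the analysis of the scheme to a problem about Gaussian orthants. In Section 3 we prove the following.

- For every $k\ge5$, Boolean max-$k$-CSP can be approximated within $(k+1)/2^k$. With [8, 23], this settles the threshold for every odd $k\ge3$ under the UGC. With Chan [6], it does so under P $\ne$ NP when $k+1$ is a power of two.
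- Let $k$ be sufficiently large and $0\le\rho\le\rho_k$. If some assignment falsifies weight $c(\rho)$, the scheme falsifies expected weight at least $P_k(\rho)$. Under the UGC this is optimal when $\rho=1-2j/(k-1)$ for an integer $j$. For other $\rho$, it is optimal up to a change of $1/k^2$ in $c(\rho)$.
- For sufficiently large $k$, the scheme approximates min-$k$-sat within $\beta_k$. Under the UGC, every ratio below $\beta_k-4/k^2$ is NP-hard.

Our main outside tool is a Gaussian product inequality of Milman, Nakamura and Tsuji, applied as in Mulgund's proof of the weak simplex conjecture [17]. Mulgund's comparison theorem needs equal thresholds and is false without them. Our thresholds are unequal, and most of our work goes into showing that, for the right amount of noise, this cannot hurt.

We do not estimate how large $k$ must be in the last two results. As is customary, we treat $k$ as fixed and ignore numerical precision. A proof of the UGC was announced in 2026 (see [22]); we keep it as a hypothesis. We write $Z_{\rm IP}$, $Z_{\rm SDP}$ and $Z_H$ for the satisfied weight in the optimal, relaxed and rounded solutions. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $J$ is the all-ones matrix.

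## 2. Dependent rounding and Gaussian orthants

### 2.1. The relaxation and the rounding

The relaxation has a vector $p$ and a matrix $\Sigma$, both indexed by the variables. For each clause $C_j$, of weight $w_j$, it has a probability distribution $\mu_j$ on the assignments to the variables of $C_j$:
$$\begin{aligned}
\text{minimize}\quad&\sum_j w_j(1-c_j)\\
\text{subject to}\quad&c_j=\mu_j(C_j\text{ is false}),&&\forall j,\\
&\text{the means and covariances of }\mu_j\text{ agree with }p\text{ and }\Sigma,&&\forall j,\\
&\Sigma\succeq0.
\end{aligned}$$
Every assignment is feasible with $\Sigma=0$, so $Z_{\rm SDP}\le Z_{\rm IP}$. Given $\lambda>0$, we round as follows:

- Generate $W\sim N(0,\Sigma)$.
- Set $x_i=1$ if $p_i+W_i/\lambda>\frac12$, and $x_i=0$ otherwise.

For $0\le c<1$, let
$$Q_\lambda(c)=\inf\ \Pr\Big(\xi_i\le\frac{S_{ii}-\lambda^2}{2},\ i=1,\dots,k\Big),\tag{1}$$
where the infimum is over all $\xi\sim N(0,S)$ with $S\succeq\lambda^2\frac{c}{1-c}J$. Put $Q_\lambda(1)=1$. Note that $Q_\lambda$ is nondecreasing.

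**Lemma 1.** *The rounding falsifies $C_j$ with probability at least $Q_\lambda(c_j)$.*

**Proof.** Let $L_i\in\{0,1\}$ be the values of the literals under $\mu_j$, and let $q_i=EL_i$. Up to ties of probability zero, literal $i$ is rounded to false when $q_i+W_i'/\lambda\le\frac12$, where $W'$ is a centered Gaussian vector with the covariance of $L$.

A literal with $q_i=0$ is always false, and we discard it. This settles the case $c_j=1$. Otherwise we repeat literals until there are $k$ of them. Put $\xi_i=\lambda W_i'/q_i$. Then $S_{ii}=\lambda^2(1-q_i)/q_i$, and the clause is falsified on the event in (1).

For real $a_i$, the variable $Y=\sum a_iL_i/q_i$ has mean $\sum a_i$ and vanishes when the clause is false. By Cauchy–Schwarz, $(EY)^2\le(1-c_j)EY^2$. Hence $\operatorname{Var}Y\ge\frac{c_j}{1-c_j}(\sum a_i)^2$, which is the required condition on $S$. $\square$

### 2.2. A lower bound for orthant probabilities

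Following [17], put
$$r(s)=\frac{\varphi(s)}{\Phi(s)},\qquad H(s)=s+r(s),\qquad F(H(s))=\ln\Phi(s)+\frac{r(s)^2}{2}.$$
We have $r'=-rH$ and $0<H'<1$, and $r$ is convex [21]. The function $H$ maps $\mathbb R$ onto $(0,\infty)$. At $h=H(s)$,
$$F'(h)=r,\qquad F''(h)=-\frac{rH}{1-rH}.$$
Thus $F$ is increasing and concave, and $|F''|$ is decreasing. The tail expansions of $\Phi$ give $F(0+)=-\infty$ and $F(\infty)=0$. They also give, within absolute constant factors on $(0,\infty)$,
$$F'(h)\asymp(1+h^{-1})e^{-h^2/2},\qquad |F''(h)|\asymp(h+h^{-2})e^{-h^2/2},\tag{2}$$
and $1/H(s)=O(1+|s|)$ for $s\le0$.

We use the following inequality of Milman, Nakamura and Tsuji, in the form proved in [17, Lemma 4.1].

> Let $X_1,\dots,X_k$ be jointly normal standard variables with any correlation matrix. Let $f_i\ge0$ be bounded and log-concave, with $Ef_i(X_i)>0$ and $E[X_if_i(X_i)]=0$. Then $E\prod f_i(X_i)\ge\prod Ef_i(X_i)$.

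The next lemma is the variational argument of [17], written for unequal thresholds.

**Lemma 2.** *Let $\xi\sim N(0,S)$ with $S\succeq b^2J$ and $b>0$, and let $v_i=\sqrt{S_{ii}}$. If $t_i+q>0$ for all $i$, then*
$$\ln\Pr(\xi_i\le t_i\ \forall i)\ge\sum_iF\Big(\frac{t_i+q}{v_i}\Big)-\frac{q^2}{2b^2}.$$

**Proof.** Write $\xi_i=\langle g,u_i\rangle$, where $g$ is a standard Gaussian vector and $\langle u_i,u_0\rangle=b$ for a unit vector $u_0$. Set $h_i(z)=(t_i+\langle u_i,z\rangle)/v_i$. The claimed bound is the value at $z=qu_0/b$ of
$$\Psi(z)=\sum_i F(h_i(z))-|z|^2/2.$$
Since $F<0$ and $F(0+)=-\infty$, the function $\Psi$ attains its maximum on the open set where all $h_i>0$. The maximizer satisfies $z=\sum a_iu_i/v_i$, where $a_i=F'(h_i)$.

The function $f_i(x)=e^{a_ix}\mathbf 1[x\le h_i]$ has Gaussian integral $e^{F(h_i)}$ and Gaussian first moment zero. Therefore
$$e^{\sum F(h_i)}\le E\big[e^{\langle g,z\rangle};\ \langle g-z,u_i\rangle\le t_i\ \forall i\big]=e^{|z|^2/2}\Pr(\xi_i\le t_i\ \forall i).$$
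So the logarithm of the probability is at least $\max\Psi$. $\square$

### 2.3. The benchmark curve

Let $k\ge5$. Plackett's identity [19] gives
$$P_k'(\rho)=\binom k2\frac{P_{k-2}\big(\rho/(1+2\rho)\big)}{2\pi\sqrt{1-\rho^2}}.$$
Hence $P_k$ is increasing and strictly convex on $[0,1)$. Since $\rho$ is a convex increasing function of $c(\rho)$, the curve $c(\rho)\mapsto P_k(\rho)$ is strictly convex too. Let $\ell_\rho$ be its tangent line at $c(\rho)$. In particular,
$$\ell_0(c)=2^{-k}\big(1-n+n(k+1)c\big),\qquad n=\frac{k+1}{\pi}.\tag{3}$$

The value $\ell_\rho(1)$ increases from $\ell_0(1)<1$ to infinity. The derivative of $(1-P_k(\rho))/(1-c(\rho))$ has the sign of $1-\ell_\rho(1)$. Thus $\rho_k$ is unique, and
$$\ell_\rho(1)\le1\quad(0\le\rho\le\rho_k),\qquad \ell_{\rho_k}(c)=1-\beta_k(1-c).\tag{4}$$

We will choose $\lambda$ so that $Q_\lambda\ge\ell_\rho$ on $[0,1]$. Summing Lemma 1 over the clauses then gives
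$$1-E(Z_H)\ge\ell_\rho(1-Z_{\rm SDP}).\tag{5}$$

**Remark.** The maximum of $k$ independent standard normals is $(1+o(1))\sqrt{2\ln k}$ with probability $1-O(\ln^{-3}k)$. For fixed $t\in(0,2)$ and $1-\rho=t\ln\ln k/\ln k$, this gives $P_k(\rho)=(\ln k)^{-t+o(1)}$. It follows that $\rho_k\to1$ and $2-\beta_k\sim\ln\ln k/\ln k$, compared with $2^{1-k}$ in [4].

## 3. Dependent rounding and optimal approximation

### 3.1. Boolean constraint satisfaction

In max-$k$-CSP we maximize the weight of satisfied constraints, each an arbitrary predicate on at most $k$ Boolean variables. For each satisfying assignment of a constraint, form the clause that only this assignment falsifies, and give it the weight of the constraint. The objective becomes the falsified weight, and we rescale the total weight to 1. The algorithm is:

- With probability $\pi/(k+1)$, use the rounding of Section 2.1 with $\lambda=H(0)=\sqrt{2/\pi}$.
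- Otherwise, choose a uniformly random assignment.

**Theorem 1.** *For $k\ge5$ and $\lambda=\sqrt{2/\pi}$, we have $Q_\lambda\ge\ell_0$. The algorithm satisfies*
$$1-E(Z_H)\ge\frac{k+1}{2^k}\,(1-Z_{\rm SDP}).$$

**Proof.** A uniform assignment falsifies a clause with $c_j>0$ with probability at least $2^{-k}$. By (3),
$$\tfrac1n\,\ell_0(c_j)+\big(1-\tfrac1n\big)2^{-k}=(k+1)2^{-k}c_j,$$
so the second claim follows from the first.

The first claim is clear at $c=0$ and $c=1$. For $0<c<1$, put $y=(1-c)/c$. For $h>0$, apply Lemma 2 with $b^2=\lambda^2/y$ and $q=(h^2+\lambda^2)/2$. Whatever the variances, the argument of $F$ is $(v_i^2+h^2)/(2v_i)\ge h$. Hence
$$\ln\big(2^kQ_\lambda(c)\big)\ge kA(h)-yB(h),\qquad A(h)=F(h)+\ln2,\quad B(h)=\frac{(h^2+\lambda^2)^2}{8\lambda^2}.\tag{6}$$

Put $u=(k-y)/\pi$ and
$$N=2^k\ell_0(c)=1-n+\frac{n(k+1)}{y+1}=1+\frac{u}{1-u/n}.$$
We may assume $N>0$, that is, $y+1<Y:=n(k+1)/(n-1)$. As a function of $y$, $\ln N$ is convex for $y+1\le Y/2$ and concave afterwards. Also $k/2+1<Y/2$. In each of three cases we choose $h$ so that (6) is at least $\ln N$.

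*Case 1: $y\le k/2$.* Take $h=H(0.6)$, for which $A>0.4779$ and $B<0.6072$. By convexity it suffices to check $y=0$ and $y=k/2$:
$$0.4779k\ge\ln\Big(1+\frac{k(k+1)}{\pi}\Big),\qquad 0.1743k\ge\ln\Big(1+\frac{k(k+1)}{\pi(k+2)}\Big).$$
The first logarithm is below $2.357$ at $k=5$, and it grows by less than $\ln\frac75$ at each step. The second is below $0.861$, $0.983$ and $1.093$ for $k=5,6,7$. For $k\ge8$ it is at most $\ln(1+k/\pi)\le k/(2\pi)$. Both inequalities follow. We have also shown that $\ln N\le u$ at $y=k/2$ when $k\ge7$.

*Case 2: $k\ge7$ and $y\ge k/2$, or $k=6$ and $y\ge6$.* Take $h=\lambda$, so that (6) equals $u$. This is the tangent to $\ln N$ at $y=k$. Since $n\ge2$, that point lies in the concave part, so $u\ge\ln N$ throughout that part. For $k\ge7$, the function $u-\ln N$ is concave on $[k/2,Y/2-1]$ and nonnegative at both ends.

*Case 3: $k=5$ and $2.5\le y<Y-1<11.6$, or $k=6$ and $3\le y\le6$.* We have $|F''|\le3$ to the right of $H(-\frac12)=0.641\ldots$. Thus, for $|t|\le0.15$,
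$$A(\lambda+t)\ge\tfrac1\pi+\lambda t-1.5t^2,\qquad B(\lambda+t)\le\tfrac1\pi+\lambda t+1.1t^2.$$
The choice $t=\lambda(k-y)/(3k+2.2y)$ lies in this range and makes (6) at least $u+\pi u^2/(3k+2.2y)$. On the other hand,
$$\frac{d}{du}(\ln N-u)=\frac{\psi}{1-\psi},\qquad \psi=\Big(\frac2n-1\Big)u+\frac1n\Big(1-\frac1n\Big)u^2<1.$$
We integrate from $u=0$.

- If $k=5$ and $u\ge0$, then $u<0.8$ and $\psi\le0.048u+0.25u^2<0.2$. So $\ln N-u\le0.114u^2\le\pi u^2/26$.
- If $k=5$ and $u\le0$, then $\psi/(1-\psi)\ge\psi\ge0.048u$. So $\ln N-u\le0.024u^2\le\pi u^2/41$.
- If $k=6$, then $0\le u<0.96$ and $\psi\le0.14u$. So $\ln N-u\le0.09u^2\le\pi u^2/31.2$.

In each line, the last denominator is at least $3k+2.2y$. $\square$

### 3.2. Minimum satisfiability

Now let $0<\rho<1$ and $a=(1-\rho)/\rho$. Conditioning on the common component of equicorrelated normals gives
$$P:=P_k(\rho)=E\,\Phi(s)^k,\qquad s\sim N(0,1/a).$$
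Let $\nu$ and $\nu_1$ be the probability laws with densities proportional to $\Phi(s)^ke^{-as^2/2}$ and $r(s)\Phi(s)^ke^{-as^2/2}$. We write $E_\nu$ and $E_1$ for their expectations, and we omit the argument $s$ of $r$ and $H$. The algorithm is:

- Compute $v=E_1H$ and $\lambda=v/\sqrt{1-\rho}$. For $\rho=0$, take $\lambda=\sqrt{2/\pi}$.
- Use the rounding of Section 2.1 with this $\lambda$.

**Theorem 2.** *There is an absolute constant $k_0$ such that $Q_\lambda\ge\ell_\rho$ for all $k\ge k_0$ and $0\le\rho\le\rho_k$. Consequently:*

(a) *if $1-Z_{\rm IP}\ge c(\rho)$, then $1-E(Z_H)\ge P_k(\rho)$;*

(b) *for $\rho=\rho_k$, every instance satisfies $E(Z_H)\le\beta_kZ_{\rm SDP}$.*

We need three lemmas. Throughout this subsection $k$ is large, all asymptotic statements are uniform in $\rho$, and $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

Let $s_0$ be the mode of $\nu_1$. It satisfies
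$$(a+1)s_0=(k-1)r(s_0),\tag{7}$$
so $0<s_0\le\sqrt{2\ln k}$. Put
$$D=H-v,\qquad K=(1+|D|)(1+H^{-1})e^{D^2/2}.$$

**Lemma 3.** *We have $v=H(s_0)+o(1)$, and hence $\frac34\le v\le s_0+1$. Moreover,*
$$E_1K=O(1),\qquad E_1[KD^2]=o(1),\qquad E_1\big[1+H^{-4};\,H<\tfrac34v\big]\le e^{-k^{1/20}}.$$

**Proof.** The density of $\nu_1$ is proportional to $e^{-U}$, where $U=(a+1)s^2/2-(k-1)\ln\Phi(s)$. Write $s=s_0+d$. By (7),
$$U'(s)=(a+1)d+(a+1)s_0\big(1-r(s)/r(s_0)\big).$$
On $[-1,\infty)$ we have $(\ln r)'=-H\le-\frac12$. So $U'$ has the sign of $d$, and
$$|U'|\ge|d|+L\min(|d|,1),\qquad L=a+(a+1)s_0/3.$$
Here $L\to\infty$, since (7) gives $(k-1)r(3L)\le3L$.

Comparing densities on each side of $s_0$, we see that $|d|$ is stochastically dominated by the law on $[0,\infty)$ with density proportional to
$$\exp\Big(-u^2/2-L\int_0^u\min(t,1)\,dt\Big).$$
Therefore $E_1[|d|^je^{d^2/2+3|d|}]=O(L^{-j/2})$ for $j=0,1,2$. Since $H'<1$, we obtain $v=H(s_0)+o(1)$ and $|D|\le|d|+o(1)$. Together with $1/H\le C(1+|d|)$, this proves all but the last claim.

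Define $s_1$ by $H(s_1)=0.9H(s_0)$, so that $-1<s_1<s_0$. On $(-\infty,s_1]$ we have $U'<0$ and, by (2),
$$U''\ge(k-1)r(s_1)H(s_1)\ge k^{0.19-o(1)}.$$
Thus $\nu_1(s<s_1-u)\le\exp(-k^{0.1}u^2/2)$ for $u\ge0$. If $H<\frac34v$, then $s<s_1-0.1$ and $1/H\le C(1+s_1-s)$. The last claim follows. $\square$

The next lemma shows that unequal variances cannot hurt. A small variance could make an argument of $F$ negative, so we truncate $H$ from below. The lemma also pays for this truncation.

**Lemma 4.** *Given $v_1,\dots,v_k>0$, put*
$$\tau=\max_i\frac{(v^2-v_i^2)_+}{2v},\qquad \hat H=\max\big(H,\tfrac32\tau\big),\qquad h_i=\frac{v\hat H+(v_i^2-v^2)/2}{v_i}.$$
*Then all $h_i>0$, and*
$$\sum_iE_\nu\big[F(h_i)-F(\hat H)\big]\ge k\,E_\nu\big[(\hat H-s)^2;\,H<\hat H\big].$$

**Proof.** Put $\hat D=\hat H-v$. Since $\frac32\tau\le\frac34v$, we have $|\hat D|\le|D|$, $1/\hat H\le1/H$ and $F'(\hat H)\le r$.

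Let $\bar r=E_\nu r$ and $\eta=E_\nu[r;H<\hat H]$. By Lemma 3, $\eta=o(\bar r)$. The choice of $v$ says that $E_\nu[rD]=0$. Hence
$$E_\nu F'(\hat H)\ge\bar r-\eta,\qquad \big|E_\nu[F'(\hat H)\hat D]\big|\le v\eta.\tag{8}$$

Fix $i$, and put $t=v_i-v$. Then
$$\Delta:=h_i-\hat H=\frac{t}{v_i}\Big(\frac t2-\hat D\Big),\qquad h_i^2\ge2v\hat H-v^2=\hat H^2-\hat D^2.\tag{9}$$
The inequality is $(x+y)^2\ge4xy$ with $y=v_i/2$ and $x=h_i-y$.

We claim that $h_i\ge\min(\hat H/3,v)$. If $t<0$, then $h_i\ge\hat H-\tau\ge\hat H/3$. If $t\ge0$ and $\hat D\le0$, then $\Delta\ge0$. If $t\ge0$ and $\hat D>0$, then $h_i>0$, and (9) gives $h_i\ge v$.

With $h_*=\min(h_i,\hat H)$, this claim, (2) and (9) give
$$|F''(h_*)|\le Cv\,rK,\qquad F'(h_*)/\hat H\le C\,rK/v.\tag{10}$$
Here we used $\hat H\le Cv(1+|\hat D|)$ and $v/\hat H\le(1+|\hat D|)(1+1/\hat H)$.

Let $t_0\le\frac14$ be a small absolute constant, and suppose first that $|t|\le t_0$. Taylor's formula gives
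$$F(h_i)-F(\hat H)\ge F'(\hat H)\Delta-\tfrac12|F''(h_*)|\Delta^2.$$
By (8)–(10) and Lemma 3, the expectation of the right side is at least
$$\frac{t^2}{2v_i}(\bar r-\eta)-\eta-C\frac{t^2\bar r}{v}\big(t_0^2+o(1)\big)\ \ge\ \kappa\frac{t^2\bar r}{v}-\eta,$$
provided $t_0$ is small enough. We fix such a $t_0$.

Suppose next that $|t|>t_0$. Where $\Delta<0$, (9) gives $|\Delta|\le\hat D^2/\hat H$. By (10), the negative part of $F(h_i)-F(\hat H)$ is then at most $CrKD^2/v$, whose expectation is $o(\bar r/v)$.

The event $|D|\le t_0/4$ has $\nu_1$-probability $1-o(1)$. On it, $\hat H=H$ and $\Delta\ge t^2/(4v_i)\ge\kappa/v$, so (2) gives $F(h_i)-F(H)\ge\kappa r/v$. The whole expectation is therefore at least $\kappa\bar r/v$.

Since $\tau\le\max_i|v_i-v|$, summing over $i$ gives
$$\sum_iE_\nu[F(h_i)-F(\hat H)]\ge\kappa\frac{\bar r}{v}\min(\tau^2,1)-k\eta.$$
It remains to show that
$$k\,E_\nu\big[r+(\hat H-s)^2;\,H<\tfrac32\tau\big]\le\kappa\frac{\bar r}{v}\min(\tau^2,1).\tag{11}$$
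This is trivial if $\tau=0$. Otherwise, on the event $H<\frac32\tau$ we have $0\le\hat H-s\le v+r$ and $1\le C(1+H^{-2})\min(\tau^2,1)$. By (2) and $H<\frac34v$, we also have $r+(v+r)^2\le k^2r(1+H^{-1})$ there. So the left side of (11) is at most
$$Ck^3\,\bar r\,\min(\tau^2,1)\,E_1\big[1+H^{-4};\,H<\tfrac34v\big],$$
and Lemma 3 finishes the proof. $\square$

Put
$$c_0=c(\rho),\quad m=E_\nu s,\quad \gamma=\frac{(a+1)vm}{2},\quad \omega=\frac{v^2}{8a},\quad \alpha=\gamma+\omega+\frac12.$$
We parametrize $c\in[0,1)$ by the number $\theta$ with $\frac{c}{1-c}=\theta\frac{c_0}{1-c_0}$.

**Lemma 5.** *For $\theta\ge\frac12$,*
$$\ln\frac{Q_\lambda(c)}{P}\ge\alpha\Big(1-\frac1\theta\Big)-\omega(\theta-1)-\frac12\ln\theta.$$

**Proof.** Put $\sigma^2=v^2/a$. Then $\lambda^2=v^2+\sigma^2$, and the condition in (1) reads $S\succeq\theta(\sigma^2+v^2/k)J$. So we can write $\xi_i=G+\xi_i'$, where $G\sim N(0,\theta\sigma^2)$ is independent of $\xi'$, and $\xi'$ has covariance at least $(\theta v^2/k)J$.

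Let $v_i^2=\operatorname{Var}\xi_i'$, and define $s$ by $vs=(\theta-1)\sigma^2/2-G$. The event in (1) becomes
$$\xi_i'\le vs+(v_i^2-v^2)/2\quad\text{for all }i.$$
Condition on $s$, and apply Lemma 2 with $q=v(\hat H-s)$, in the notation of Lemma 4. Using $F(\hat H)\ge F(H)$ and $\theta\ge\frac12$, we find that the logarithm of the conditional probability is at least
$$k\ln\Phi(s)+\frac{kr^2}{2}\Big(1-\frac1\theta\Big)+\sum_i\big[F(h_i)-F(\hat H)\big]-k(\hat H-s)^2\mathbf 1[H<\hat H].$$

The law of $s$ is $N\big((\theta-1)v/(2a),\,\theta/a\big)$. The logarithm of its density relative to $N(0,1/a)$ is
$$\Big(\frac{as^2+vs}{2}+\omega\Big)\Big(1-\frac1\theta\Big)-\omega(\theta-1)-\frac12\ln\theta.$$
Write the integral over $s$ as $P$ times an expectation under $\nu$. Jensen's inequality and Lemma 4 give the claim with $\omega+\frac12E_\nu[as^2+vs+kr^2]$ in place of $\alpha$. Integration by parts gives
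$$am=kE_\nu r,\qquad aE_\nu s^2=1+kE_\nu[rs].\tag{12}$$
Hence $E_\nu[as^2+kr^2]=1+kE_\nu[rH]=1+avm$, and this coefficient equals $\alpha$. $\square$

**Proof of Theorem 2.** Parts (a) and (b) follow from (4) and (5), and Theorem 1 covers $\rho=0$. So let $0<\rho\le\rho_k$. The inequality $Q_\lambda\ge\ell_\rho$ holds at $c=1$ by (4). For $c<1$, put $\delta=\theta-1$.

We first identify the tangent. A Gaussian vector with variances $\lambda^2$ and pairwise correlation $\rho'$ is admissible in (1) for $c=c(\rho')$. Hence $P_k(\rho')\ge Q_\lambda(c(\rho'))$. The bound of Lemma 5 therefore touches the benchmark curve from below at $\theta=1$, and their derivatives agree there. Since $c-c_0=c_0(1-c_0)\delta/(1+c_0\delta)$, this gives
$$\ell_\rho(c)=P\Big(1+\frac{\gamma\delta}{1+c_0\delta}\Big)\le P(1+\gamma\delta),\qquad \ell_\rho(1)=P\Big(1+\frac{\gamma}{c_0}\Big)\le1.\tag{13}$$

Next we estimate the parameters. By (12) and the convexity of $r$, we have $am\ge k\,r(m)$. This implies
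$$m>s_0,\qquad (a+1)m\ge\sqrt{\ln k},\qquad (a+1)m\ge\tfrac14\min(a+1,k).$$
For the last two bounds, distinguish whether $m\ge\sqrt{\ln k}$ and whether $m\ge1$, respectively. Thus $\gamma\to\infty$ and $1/c_0\le1+\min(a+1,k)\le C\gamma$.

By (13), $P\to0$. Restricting $E\Phi(s)^k$ to $s\ge\sqrt{2\ln k}$ gives $P\ge\frac12\Phi(-\sqrt{2a\ln k})$, so $a\ln k\to\infty$. Since $\gamma^2/\omega=2a(a+1)^2m^2\ge2a\ln k$, we conclude that $R:=\gamma^2/\alpha\to\infty$.

With $u=\gamma\delta$, Lemma 5 and $\ln\theta\le\delta$ give
$$\ln\frac{Q_\lambda(c)}{P}\ge u-\frac{u^2}{R\theta}\qquad(\theta\ge\tfrac12).\tag{14}$$
If $u\le-1$, then $\ell_\rho(c)\le0$ and there is nothing to prove. If $-1<u\le R/4$, then (14) is at least $\ln(1+u)$, because $u-\ln(1+u)\ge u^2/(2+2u_+)$. By (13), this suffices.

Now let $u>R/4$. Since $Q_\lambda$ is nondecreasing, (14) at $u=R/4$ gives
$$Q_\lambda(c)\ge Pe^{3R/16}.\tag{15}$$
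If $\omega\le\gamma$, then $R\ge\gamma/3$. In this case (15) exceeds $P(1+C\gamma^2)\ge\ell_\rho(1)\ge\ell_\rho(c)$.

Suppose finally that $\omega>\gamma$. Then $v>4a(a+1)m\ge4a\sqrt{\ln k}$, so $a<\frac12$. By (7), $s_0\sim\sqrt{2\ln k}$. Hence $v^2\ge\ln k$ and $v\le2m$, and so
$$a\gamma\le a(a+1)m^2\le\frac{\gamma^2}{2\omega}\le\frac32R.$$
If $\delta\le16a$, then $u\le24R$, and (15) again suffices.

For $\delta>16a$ we use a union bound. Write $\xi_i=G+\zeta_i$, where $G$ is independent of $\zeta$ and has variance $V=\theta(\sigma^2+v^2/k)\le2\theta\sigma^2$. The event in (1) fails only if
$$G+\max_i\big(\zeta_i-\tfrac12\operatorname{Var}\zeta_i\big)>\frac{V-\lambda^2}{2}\ge\frac{\sigma^2(\delta-a)}{2}\ge\frac{\sigma^2\delta}{4}.$$
Since $E\exp(\zeta_i-\frac12\operatorname{Var}\zeta_i)=1$, this has probability at most
$$ke^{-\sigma^2\delta/8}+e^{-\sigma^2\delta^2/(256\theta)}.$$
Here $\sigma^2\ge(\ln k)/a$, so $\sigma^2\delta\ge\max(16,\delta)\ln k$. Also $\sigma^2\delta^2/\theta$ is at least $128a\ln k\to\infty$ if $\delta\le1$, and at least $\delta\ln k$ if $\delta\ge1$. Each of the two terms is therefore at most $1/(4(2+\delta))$.

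On the other hand, $\ell_\rho(1)\le1$, $P\le\frac12$ and $c_0\le\frac12$ give
$$1-\ell_\rho(c)\ge(1-P)\frac{1-c}{1-c_0}\ge\frac{1-c}{2}\ge\frac1{2(2+\delta)}.$$
Thus $Q_\lambda(c)\ge\ell_\rho(c)$ in this case too. $\square$

### 3.3. Tightness

The matching hardness uses established methods [1, 8, 12]. Isaksson and Mossel [10] consider $k$ jointly normal standard vectors with cross-covariances $\rho I$, where $\rho\ge0$. They prove that the probability that these vectors lie in $k$ sets of prescribed measures is largest for parallel halfspaces. Mossel's invariance principle [16] turns this into the following statement.

> Let $\mu$ be a distribution on $\{0,1\}^k$ with full support, means $\frac12$ and pairwise correlations $\rho\ge0$. For every $\varepsilon>0$ there are $d$ and $\tau>0$ with the following property. If $g:\{0,1\}^M\to[0,1]$ has mean $\frac12$ and all its degree-$d$ influences are at most $\tau$, then $E\prod_ig(x^i)\le P_k(\rho)+\varepsilon$. Here the $M$ coordinates of $(x^1,\dots,x^k)$ are drawn independently from $\mu$.

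**Theorem 3.** *Assume the UGC. Let $k\ge5$, $0\le\rho<1$ and $\varepsilon>0$. It is NP-hard to distinguish*
$$1-Z_{\rm IP}\ge c(\rho)-k^{-2}-\varepsilon\qquad\text{from}\qquad 1-Z_{\rm IP}\le P_k(\rho)+\varepsilon.$$
*The term $k^{-2}$ can be omitted when $\rho=1-2j/(k-1)$ for an integer $j$. Moreover, min-$k$-sat is NP-hard to approximate within any ratio below $\beta_k-4/k^2$.*

**Proof.** For an integer $0\le j\le k/2$, define $\mu^{(j)}$ as follows. With probability $k/(2(k-j))$, choose a uniform string with exactly $j$ zeros. Otherwise, choose the zero string. The means are $\frac12$, the correlations are $\rho=1-2j/(k-1)$, and the zero string has probability $c(\rho)$.

For other $\rho$, mix two consecutive distributions $\mu^{(j)}$. The probability of the zero string then interpolates $x/(1+x)$ linearly between nonnegative values of $x=\rho+(1-\rho)/k$ that are $2/k$ apart. The second derivative is at most 2 in absolute value, so the loss is at most $k^{-2}$. Finally, mix in a small amount of the uniform distribution. This gives a distribution $\mu$ of full support and does not increase the correlation.

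Take a bipartite unique game with $M$ labels that is regular on the left. Give each right vertex $y$ a table $f_y:\{0,1\}^M\to\{0,1\}$, in which complementary strings index complementary literals. Choose a random left vertex $z$, independent random neighbors $y_1,\dots,y_k$, and strings $x^1,\dots,x^k$ from $\mu^{\otimes M}$. Form the clause
$$\bigvee_if_{y_i}(x^i\circ\pi_{zy_i}),$$
where $\pi_{zy}$ is the permutation on the edge. The weight of a clause is its probability.

If a labeling satisfies all but a fraction $\eta$ of the edges, the corresponding coordinate functions falsify weight at least $\mu(0,\dots,0)-k\eta$.

For arbitrary tables, the falsified weight is $E_zE\prod_ig_z(x^i)$, where $g_z(x)=E_y[1-f_y(x\circ\pi_{zy})]$ has mean $\frac12$. If this exceeds $P_k(\rho)+2\varepsilon$, then at least a fraction $\varepsilon$ of the $g_z$ have a coordinate of degree-$d$ influence above $\tau$. Label each such $z$ by that coordinate. Label $y$ at random among the at most $2d/\tau$ coordinates of degree-$d$ influence at least $\tau/2$ in $f_y$. By the convexity of influences, this satisfies an expected fraction at least $\varepsilon\tau^2/(4d)$ of the edges [12]. That fraction does not depend on $M$, so the UGC gives the first two claims after rescaling $\varepsilon$.

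For the last claim, take $\rho=\rho_k$. Since $1-c(\rho_k)\ge\frac12$ and $\beta_k\le2$,
$$\frac{1-P_k(\rho_k)}{1-c(\rho_k)+k^{-2}}\ge\frac{\beta_k}{1+2k^{-2}}\ge\beta_k-\frac4{k^2}.\qquad\square$$

Since $\rho_k\to1$, Theorems 2 and 3 meet exactly at $(\frac12-o(1))k$ values of the optimum. For odd $k$, the choice $j=(k-1)/2$ recovers the bound of [8] and shows that Theorem 1 is tight. For even $k\ge6$, the threshold of max-$k$-CSP under the UGC lies between our $(k+1)/2^k$ and the bound $(k+2)/2^k$ of [8]; its exact value is not determined here.

## References

[1] P. Austrin, E. Mossel, Approximation resistant predicates from pairwise independence, Comput. Complexity 18 (2009) 249–271.

[2] A. Avidor, U. Zwick, Approximating MIN 2-SAT and MIN 3-SAT, Theory Comput. Syst. 38 (2005) 329–345.

[3] A. Bakshi, On the approximability of Boolean Max-$k$-CSP, arXiv:2608.05331, 2026.

[4] D. Bertsimas, C. Teo, R. Vohra, On dependent randomized rounding algorithms, Oper. Res. Lett. 24 (1999) 105–114.

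[5] D. Bertsimas, Y. Ye, Semidefinite relaxations, multivariate normal distributions, and order statistics, in: Handbook of Combinatorial Optimization, vol. 3, Kluwer, 1998.

[6] S.O. Chan, Approximation resistance from pairwise-independent subgroups, J. ACM 63 (2016).

[7] M. Charikar, K. Makarychev, Y. Makarychev, Near-optimal algorithms for maximum constraint satisfaction problems, ACM Trans. Algorithms 5 (2009).

[8] A. De, E. Mossel, Explicit optimal hardness via Gaussian stability results, ACM Trans. Comput. Theory 5 (2013).

[9] M.X. Goemans, D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995) 1115–1145.

[10] M. Isaksson, E. Mossel, Maximally stable Gaussian partitions with discrete applications, Israel J. Math. 189 (2012) 347–396.

[11] S. Khot, On the power of unique 2-prover 1-round games, Proceedings of the 34th ACM STOC, 2002, pp. 767–775.

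[12] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM J. Comput. 37 (2007) 319–357.

[13] R. Kohli, R. Krishnamurti, P. Mirchandani, The minimum satisfiability problem, SIAM J. Discrete Math. 7 (1994) 275–283.

[14] M. Lewin, D. Livnat, U. Zwick, Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems, Proceedings of the Ninth IPCO Conference, 2002, pp. 67–82.

[15] Y. Makarychev, Sharp analysis of Gaussian rounding for Boolean Max $k$-CSP, arXiv:2608.07800, 2026.

[16] E. Mossel, Gaussian bounds for noise correlation of functions, Geom. Funct. Anal. 19 (2010) 1713–1756.

[17] A. Mulgund, Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture, arXiv:2607.14087, 2026.

[18] R. O'Donnell, Y. Wu, An optimal SDP algorithm for Max-Cut, and equally optimal long code tests, Proceedings of the 40th ACM STOC, 2008, pp. 335–344.

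[19] R.L. Plackett, A reduction formula for normal multivariate integrals, Biometrika 41 (1954) 351–360.

[20] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, Proceedings of the 40th ACM STOC, 2008, pp. 245–254.

[21] M.R. Sampford, Some inequalities on Mill's ratio and related functions, Ann. Math. Statist. 24 (1953) 130–132.

[22] Y. Xie, What the machine invented: mining new mathematical instruments from OpenAI's October 2026 release of AI-generated mathematics, arXiv:2610.17090, 2026.

[23] U. Zwick, Approximation algorithms for constraint satisfaction problems involving at most three variables per constraint, Proceedings of the Ninth ACM-SIAM SODA, 1998, pp. 201–210.
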